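# Asymptotically Exact Rate-Distortion Bounds for Kernel-Based Distortion Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lossy code under a kernel-based distortion measure may reconstruct the source in input space or in feature space. Watanabe bounded the two rate-distortion functions and found the growth order of the first for bounded sources and radial kernels. We determine both functions up to a vanishing additive error at low distortion, for every continuous translation invariant kernel with an injective feature map and for sources that may be unbounded. The feature space rate is governed by a maximum entropy problem for pairwise distortion. We then prove that the difference between the two rates vanishes if and only if the spectral measure of the kernel satisfies the central limit theorem with matrix normalization. Thus input space reconstruction is asymptotically optimal for the Gaussian kernel. For the Laplacian kernel in $m$ dimensions, it loses a positive amount between $(m-1)/2$ and $(m+1)/2$ bits.

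**Keywords:** kernel methods; rate-distortion function; Shannon lower bound; preimaging; domain of attraction

## 1. Introduction

Kernel algorithms represent data as vectors in a Hilbert space [1]. Their outputs, such as the centers found by kernel K-means, are usually not images of input points, and returning to input space requires a preimaging step [2]. This leads to two rate-distortion functions: $R_{\rm inp}(D)$, for reconstructions that must be input points, and $R_{\rm fea}(D)$, for linear combinations of feature vectors.

Watanabe [3] introduced these functions and obtained two-sided bounds on $R_{\rm inp}$ and upper bounds on $R_{\rm fea}$. His Theorem 4 gives $R_{\rm inp}(D)\sim(m/\alpha)\log(1/D)$ for a bounded source in $\mathbb R^m$ and a radial kernel with $k(0)-k(r)\sim\beta r^\alpha$. He left a lower bound on $R_{\rm fea}$ as an open problem. From experiments with the Gaussian kernel and a heuristic argument, he also suggested that the two functions are close at low distortion.

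The closest general results concern the Shannon lower bound. Linder and Zamir [4] proved its asymptotic tightness for a class of difference distortion measures, and Koch [5] found the weakest source condition for powers of norms. Locally quadratic distortion measures were treated in [6]. These works use finite-dimensional reconstructions, and our input space formulas are of the form they lead one to expect. For abstract alphabets, Csiszár's dual representation [7] yields the lower bounds of Kostina [8] and of Riegler, Koliander and Bölcskei [9]. Combined with small-ball estimates, such bounds give orders of growth. To our knowledge, neither the constant term of $R_{\rm fea}$ nor the class of kernels for which the two schemes agree has been determined.

In this paper, we solve both problems. We give a lower bound on each function and prove that its error vanishes, with no smoothness or scaling assumption on the kernel (Sections 4.1 and 4.2). For kernels with a local scaling limit, we evaluate both functions through the constant term, which sharpens and extends Theorem 4 of [3] (Section 4.3). Our main result characterizes the kernels for which $R_{\rm inp}(D)-R_{\rm fea}(D)\to0$ (Section 4.4).

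We also quantify the gap for Laplacian and other rough kernels. For the Gaussian kernel, we give an asymptotically tight lower bound on $R_{\rm fea}$ that requires only one-dimensional integration and scalar optimization (Section 5).

## 2. Rate-Distortion Function

Logarithms are natural. Throughout, the source satisfies the condition of [5]:

**(S)** $X$ has a density on $\mathbb R^m$ with finite differential entropy $h(X)$, and its componentwise integer part has entropy $H(\lfloor X\rfloor)<\infty$.

The last requirement holds if $E\log(1+\|X\|)<\infty$.

For a distortion measure $d$ and reconstructions $V$, define

$$R(D)=\inf_{E d(X,V)\le D}I(X;V),\qquad L(s)=\inf_V\{I(X;V)+sE\,d(X,V)\}.$$

For $F:[0,\infty)\to\mathbb R$, write

$$F^*(D)=\sup_{s\ge0}\{F(s)-sD\}.$$

When $R$ is finite on $(0,\infty)$, its convexity gives $R=L^*$ there [10]. Call $F$ *admissible* if it is concave, nondecreasing, unbounded, and $o(s)$ as $s\to\infty$.

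**Lemma 1.** *Let $F,F_1,F_2$ be admissible.*

*(a) $F_1(s)-F_2(s)\to0$ as $s\to\infty$ if and only if $F_1^*(D)-F_2^*(D)\to0$ as $D\to0$.*

*(b) If $\theta>0$ and $F(ts)-F(s)\to\theta\log t$ for every $t>0$, then $F^*(D)=F(1/D)+\theta\log(\theta/e)+o(1)$.*

We also need a version of Koch's argument [5] for noise whose shape may vary.

**Lemma 2.** *If $Z_n$ is independent of $X$ and $E\|Z_n\|\to0$, then $h(X-Z_n)\to h(X)$.*

Both lemmas are proved in Appendix A.

## 3. Kernel-Based Distortion Measures

Let $K$ be a real positive definite kernel on $\mathbb R^m$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=K(\cdot,x)$. Our standing assumption is:

**(K)** $K$ is continuous and translation invariant, $K(0,0)=1$, and $\phi$ is injective.

The normalization only fixes the unit of distortion. Among nonconstant radial kernels, injectivity excludes only periodic kernels on the line, which observe the source modulo their period.

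### 3.1. Reconstruction in Input Space

The reconstruction alphabet is $\mathcal V_{\rm inp}=\phi(\mathbb R^m)$, and the distortion is $\|\phi(x)-\phi(y)\|^2=\rho(x-y)$. By Bochner's theorem,

$$\rho(z)=2-2K(z,0)=2\int(1-\cos\langle\omega,z\rangle)\,\nu(d\omega)\tag{1}$$

for a symmetric probability measure $\nu$, the *spectral measure*. The function $\rho$ is bounded, continuous, and positive away from the origin. Every $D>0$ is achieved by a finite quantizer.

### 3.2. Reconstruction in Feature Space

The alphabet is $\mathcal V_{\rm fea}=\mathcal H$, and the distortion is $\|\phi(x)-v\|^2$. We write $R_\bullet$ and $L_\bullet$ with $\bullet\in\{\rm inp,fea\}$. Both alphabets are invariant under the unitary translations $U_y$ determined by $U_y\phi(z)=\phi(z+y)$.

For a random vector $Z$, let $Z'$ denote an independent copy. Expanding the squares gives

$$E\|\phi(Z)-v\|^2=\tfrac12E\rho(Z-Z')+\|E\phi(Z)-v\|^2.\tag{2}$$

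### 3.3. Relations between the Schemes

Clearly $R_{\rm fea}\le R_{\rm inp}$. Conversely, given $V$, draw $\tilde X$ from the conditional law of $X$, conditionally independently of $X$. By (2),

$$E\rho(X-\tilde X)\le2E\|\phi(X)-V\|^2.\tag{3}$$

Hence $R_{\rm inp}(2D)\le R_{\rm fea}(D)$. This is the familiar factor of two for posterior sampling; see [11].

In [3], feature space reconstructions lie in the span of $\phi(S)$ for a large finite sample $S$. Let $P_S$ be the projection onto this span, and put $\varepsilon_S=E\|\phi(X)-P_S\phi(X)\|^2$. Replacing $V$ by $P_SV$ adds at most $\varepsilon_S$ to the distortion, so

$$R_{\rm fea}(D)\le R^{[S]}_{\rm fea}(D)\le R_{\rm fea}(D-\varepsilon_S),\qquad D>\varepsilon_S.\tag{4}$$

As $S$ fills out the support of the source, $\varepsilon_S\to0$. Our $R_{\rm fea}$ is therefore the large-sample limit of the function in [3]. The sample has to grow in a low-distortion analysis, because distortions below $\varepsilon_S$ cannot be attained with $S$.

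## 4. Rate-Distortion Bounds

### 4.1. Lower Bounds

Fix $B>0$, let $W=\{z:\|z\|\le B\}$, and define

$$\Phi_\bullet(s)=\sup_{v\in\mathcal V_\bullet}\log\int_We^{-s\|\phi(z)-v\|^2}dz,\qquad R_{\bullet,L}=(h(X)-\Phi_\bullet)^*.\tag{5}$$

This is the abstract Shannon lower bound [7–9] with Lebesgue measure on $W$ as the reference measure. For a decreasing radial kernel and a source in $W$, $R_{{\rm inp},L}$ is the bound of [3] (Theorem 2).

The Gibbs principle states that $\log\int_We^{-f}=\sup_{Z\in W}\{h(Z)-Ef(Z)\}$. Here and below, suprema are over random vectors with finite differential entropy. Optimizing over $v$ by (2) gives

$$\Phi_{\rm fea}(s)=\sup_{Z\in W}\Big\{h(Z)-\frac s2E\rho(Z-Z')\Big\}.\tag{6}$$

Nonnegativity of relative entropy implies, for any random element $T$,

$$I(X;T)\ge h(X)+E\log r(X|T)\quad\text{if } r\ge0\text{ and }\int r(x|t)\,dx\le1\text{ for all }t.\tag{7}$$

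If $X\in W$ almost surely, the choice $r(x|v)=1_W(x)e^{-s\|\phi(x)-v\|^2-\Phi_\bullet(s)}$ yields

$$R_\bullet(D)\ge R_{\bullet,L}(D)\qquad\text{for all }D>0.\tag{8}$$

### 4.2. Matching Upper Bounds

Take $v\in\mathcal V_\bullet$ and a vector $Z$ of finite differential entropy, independent of $X$. The reconstruction $V=U_{X-Z}v$ satisfies $\|\phi(X)-V\|=\|\phi(Z)-v\|$. By data processing,

$$L_\bullet(s)\le h(X-Z)-h(Z)+sE\|\phi(Z)-v\|^2.\tag{9}$$

These translates of a single vector $v$ turn out to be asymptotically optimal.

**Theorem 1.** *Assume (S) and (K). For both schemes and every $B>0$, whether or not $W$ contains the source, $L_\bullet$ and $h(X)-\Phi_\bullet$ are admissible, and*

$$L_\bullet(s)=h(X)-\Phi_\bullet(s)+o(1)\quad(s\to\infty),\qquad R_\bullet(D)=R_{\bullet,L}(D)+o(1)\quad(D\to0).$$

Appendix B contains the proof. In particular, the difference between the two rates is asymptotically independent of the source.

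### 4.3. Rate-Distortion Dimension and the Constant Term

To evaluate (5), suppose that there are invertible matrices $A_s$ and a continuous function $\psi$, positive away from the origin, such that

$$\psi_s(z):=s\rho(A_sz)\longrightarrow\psi(z)\quad\text{locally uniformly as }s\to\infty.\tag{10}$$

Define

$$c_{\rm inp}(\psi)=\log\int_{\mathbb R^m}e^{-\psi(z)}dz,\qquad c_{\rm fea}(\psi)=\sup_Z\Big\{h(Z)-\tfrac12E\psi(Z-Z')\Big\}.$$

**Theorem 2.** *Assume (S), (K) and (10). Then both constants are finite, the limit*

$$\theta=\lim_{s\to\infty}\frac{-\log|\det A_s|}{\log s}$$

*exists in $(0,\infty)$, and for both schemes, as $D\to0$,*

$$R_\bullet(D)=h(X)-\log|\det A_{1/D}|+\theta\log\frac\theta e-c_\bullet(\psi)+o(1).\tag{11}$$

The proof is in Appendix C. The rate-distortion dimension [12], which is the limit of $R_\bullet(D)/(-\frac12\log D)$, is therefore $2\theta$ for both schemes. The proof also gives $R_{\rm fea}(tD)-R_{\rm fea}(D)\to-\theta\log t$. By (4) and monotonicity, (11) thus remains valid for finite samples with $\varepsilon_S=o(D)$.

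For the radial kernels of [3], with $k(0)-k(r)\sim\beta r^\alpha$, take $A_s=(2\beta s)^{-1/\alpha}I$. Then

$$R_\bullet(D)=h(X)+\frac m\alpha\log\frac{2\beta m}{\alpha eD}-c_\bullet(\|\cdot\|^\alpha)+o(1).\tag{12}$$

Theorem 4 of [3] is the leading term of (12) for input space reconstruction and bounded sources. Condition (10) also covers anisotropic kernels. For example, $\exp(-\sum_i|x_i-y_i|^{\alpha_i})$ with $0<\alpha_i\le2$ gives dimension $2\sum_i1/\alpha_i$.

### 4.4. Equivalence of $R_{\rm inp}(D)$ and $R_{\rm fea}(D)$

We now drop assumption (10). Agreement of the two rates itself forces a scaling limit to exist, and forces that limit to be quadratic.

**Theorem 3.** *Under (S) and (K), the following are equivalent.*

*(a) $R_{\rm inp}(D)-R_{\rm fea}(D)\to0$ as $D\to0$.*

*(b) Condition (10) holds with $\psi(z)=\|z\|^2$ for some matrices $A_s$.*

*(c) For independent $\omega_1,\omega_2,\ldots$ with law $\nu$, there are matrices $T_n$ such that $T_n(\omega_1+\dots+\omega_n)$ converges in distribution to $N(0,I)$.*

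*Moreover, whenever (10) holds, the difference in (a) converges to*

$$\Delta(\psi)=c_{\rm fea}(\psi)-c_{\rm inp}(\psi),$$

*which is strictly positive unless $\psi$ is a quadratic form.*

The proof is in Appendix D. The laws in (c) belong to the generalized domain of attraction of the normal law, which was characterized by Hahn and Klass [13].

Condition (c) holds if $\nu$ has finite variance, as for the Gaussian and rational quadratic kernels. Finite variance is not necessary. The Matérn kernel of order one has $\rho(z)\sim c\|z\|^2\log(1/\|z\|)$ and satisfies (b) with $A_s=(\frac c2s\log s)^{-1/2}I$.

For the kernels in (12), the asymptotic agreement suggested in [3] holds when $\alpha=2$ and fails for every $\alpha<2$.

## 5. Evaluation for Specific Kernels

### 5.1. Laplacian and Other Rough Kernels

For $\psi=\|\cdot\|^\alpha$, the constant $-c_{\rm fea}$ is a minimum free energy with a power-law interaction. Related variational problems are studied in [14]. The following estimates locate the gap to within an error that does not depend on the dimension.

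**Theorem 4.** *(a) For $0<\alpha\le2$,*

$$m\Big(\frac1\alpha-\frac12\Big)\log2-\frac12\log\frac2\alpha\ \le\ \Delta(\|\cdot\|^\alpha)\ \le\ (m+1)\Big(\frac1\alpha-\frac12\Big)\log2.$$

*(b) For $\psi(z)=\|z\|_1$, we have $c_{\rm inp}=m\log2$ and $c_{\rm fea}=m$.*

The proof is in Appendix E. Part (b) uses the known maximum entropy property of the logistic law [15].

For the Laplacian kernel $e^{-\gamma\|x-y\|}$, part (a) puts the gap between $(m-1)/2$ and $(m+1)/2$ bits. For $e^{-\gamma\|x-y\|_1}$, part (b) and Theorem 2 give

$$R_{\rm inp}(D)=h(X)+m\log\frac{\gamma m}{eD}+o(1),\qquad R_{\rm fea}(D)=h(X)+m\log\frac{2\gamma m}{e^2D}+o(1).$$

The gap is $\log_2(e/2)\approx0.443$ bits per dimension. At equal high rates, feature space reconstruction multiplies the distortion by a factor tending to $2/e$.

### 5.2. Gaussian Kernel

For $K(x,y)=e^{-\gamma\|x-y\|^2}$, both rates equal

$$h(X)+\frac m2\log\frac{\gamma m}{\pi eD}+o(1).$$

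We can also avoid the variational problem (6) at positive distortion. Since $\rho$ increases radially, $\Phi_{\rm inp}(s)=\log\int_We^{-s\rho}$. This integral is one-dimensional in polar coordinates and determines $R_{{\rm inp},L}$.

**Theorem 5.** *Let $K$ be Gaussian, and assume (S) and $X\in W$ almost surely. Put $\lambda(d)=\max\{d/2,\ d-\frac34d^2\}$. For all $D>0$,*

$$R_{\rm fea}(D)\ge\sup_{s\ge0}\ \inf_{d>0}\big\{R_{{\rm inp},L}(d)+s(\lambda(d)-D)\big\},$$

*and the difference between the two sides tends to zero as $D\to0$.*

The proof, in Appendix F, uses a tangent space estimate of the kind that characterizes Federer's reach [16].

## 6. Conclusions

We have determined the low-distortion behavior of both kernel rate-distortion functions up to $o(1)$. Restricting reconstructions to input space has a vanishing rate cost exactly when the spectral measure is attracted to the normal law. For the rough kernels of Section 5.1, the cost grows linearly with the input dimension. We have not obtained a closed form for $c_{\rm fea}(\|\cdot\|^\alpha)$ for general $m$ and $\alpha$, and kernels without translation invariance remain to be studied.

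## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Fix $s_0$. As $D\to0$, $F_i^*(D)\to\infty$, while $F_i(s)-sD\le F_i(s_0)$ for $s\le s_0$. For small $D$, both suprema may therefore be restricted to $s\ge s_0$, and

$$|F_1^*(D)-F_2^*(D)|\le\sup_{s\ge s_0}|F_1(s)-F_2(s)|.$$

For the converse, the supergradients of $F_i$ are positive, so $F_i(s)=\inf_{D>0}\{F_i^*(D)+sD\}$ for $s>0$. Fix $D_0>0$. The terms with $D\ge D_0$ are at least $F_i(0)+sD_0$, which exceeds $F_i(s)+1$ for large $s$. Hence $|F_1(s)-F_2(s)|\le\sup_{D<D_0}|F_1^*(D)-F_2^*(D)|$ for large $s$.

(b) The concave functions $t\mapsto F(t/D)-F(1/D)-t$ converge pointwise, hence locally uniformly on $(0,\infty)$, to $\theta\log t-t$. The limit has a strict maximum at $\theta$. By concavity, the suprema are eventually attained in $[\theta/2,2\theta]$, so they converge to $\theta\log(\theta/e)$. □

**Proof of Lemma 2.** Put $Y_n=X-Z_n$ and $N_n=\lfloor Y_n\rfloor-\lfloor X\rfloor$. Since $X$ has a density, $P(N_n\ne0)\to0$. Thus

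$$E\|N_n\|\le E\|Z_n\|+\sqrt m\,P(N_n\ne0)\to0.$$

For every $a>0$, we have $H(N_n)\le aE\|N_n\|+\log\sum_{j\in\mathbb Z^m}e^{-a\|j\|}$. Letting $n\to\infty$ and then $a\to\infty$ shows that $H(N_n)\to0$. Therefore $\limsup H(\lfloor Y_n\rfloor)\le H(\lfloor X\rfloor)$.

Let $U$ be independent and uniform on $[0,1)^m$. The relative entropy of $Y_n$ with respect to $\lfloor Y_n\rfloor+U$ is $H(\lfloor Y_n\rfloor)-h(Y_n)$. Relative entropy is jointly lower semicontinuous under weak convergence [17], so the lower limit of this quantity is at least $H(\lfloor X\rfloor)-h(X)$. It follows that $\limsup h(Y_n)\le h(X)$. Independence gives $h(Y_n)\ge h(X)$. □

## Appendix B. Proof of Theorem 1

**Proof.** We omit the subscript $\bullet$. The function $\Phi$ is convex and nonincreasing. For $0<\delta\le B$, the choice $v=\phi(0)$ gives

$$\log{\rm vol}\{\|z\|\le\delta\}-s\max_{\|z\|\le\delta}\rho(z)\le\Phi(s)\le\log{\rm vol}(W).$$

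Hence $\Phi(s)=o(s)$.

*Upper bound.* Choose $v_s$ within $1/s$ of the supremum in (5). Let $Z_s$ have density proportional to $1_W(z)e^{-s\|\phi(z)-v_s\|^2}$. Then

$$h(Z_s)-sE\|\phi(Z_s)-v_s\|^2\ge\Phi(s)-1/s.\tag{A1}$$

Since $h(Z_s)\le\log{\rm vol}(W)$, we get $E\|\phi(Z_s)-v_s\|^2\to0$. By (2), $E\rho(Z_s-Z_s')\to0$. The differences $Z_s-Z_s'$ are bounded, and $\rho$ has a positive minimum on every compact set avoiding the origin. Thus $E\|Z_s-EZ_s\|^2\to0$.

Lemma 2, applied to $Z_s-EZ_s$, gives $h(X-Z_s)\to h(X)$. By (9) and (A1),

$$L(s)\le h(X)-\Phi(s)+o(1).$$

The vanishing variance also implies $\Phi(s)\le h(Z_s)+1/s\to-\infty$. Hence $h(X)-\Phi$ is admissible.

*Lower bound.* Let $V_s$ be within $1/s$ of the infimum defining $L(s)$. Since $L(s)=o(s)$, its distortion tends to zero.

Fix an integer $\ell\ge\sqrt m/B$ and put $Q=\lfloor\ell X\rfloor$. Then $H(Q)\le H(\lfloor X\rfloor)+m\log\ell<\infty$. Each cell of $Q$ lies in a translate of $W$. Because the alphabet is translation invariant,

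$$r(x|v,q)=1\{\lfloor\ell x\rfloor=q\}\,e^{-s\|\phi(x)-v\|^2-\Phi(s)}$$

has integral at most one. Apply (7) with $T=(V_s,Q)$ and use $I(X;V_s,Q)=I(X;V_s)+H(Q|V_s)$. This gives

$$L(s)+1/s\ge h(X)-\Phi(s)-H(Q|V_s).$$

It remains to show that $H(Q|V_s)\to0$. Let $\tilde X_s$ be the posterior sample in (3), so that $E\rho(X-\tilde X_s)\to0$. Each $\tilde X_s$ has the law of $X$, so the differences $X-\tilde X_s$ are tight. They therefore tend to zero in probability. Since $X$ has a density, $\tilde Q=\lfloor\ell\tilde X_s\rfloor$ satisfies $P(Q\ne\tilde Q)\to0$.

For a finite set $J\subset\mathbb Z^m$, obtain $Q_J$ and $\tilde Q_J$ by merging all values outside $J$ into one symbol. Conditional independence gives

$$H(Q|V_s)\le H(Q|\tilde Q)\le H(Q_J|\tilde Q_J)+H(Q)-H(Q_J).$$

The first term on the right tends to zero by Fano's inequality. The remaining difference tends to zero as $J$ increases to $\mathbb Z^m$.

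Thus $L=h(X)-\Phi+o(1)$. Since $L$ is concave and nondecreasing, it is admissible, and Lemma 1(a) gives the assertion for $R$. □

## Appendix C. Proof of Theorem 2

We first prove a lemma that is also needed for Theorem 3 and does not use (10). Define the even probability density

$$g_s(z)=C_s^{-1}e^{-s\rho(z)-\|z\|^2},$$

where $C_s$ is the normalizing constant, and let $\hat g_s$ be its characteristic function.

**Lemma A1.** *As $s\to\infty$,*

$$\Phi_{\rm inp}(s)=\log C_s+o(1)=\log\int_We^{-s\rho}+o(1),\tag{A2}$$

$$L_{\rm inp}(s)-L_{\rm fea}(s)\ge s\int(1-\hat g_s)^2d\nu-o(1).\tag{A3}$$

**Proof.** By (1), $e^{-s\rho}$ is the characteristic function of a symmetric compound Poisson vector $\Omega$. For every $y$,

$$\int e^{-\|z\|^2-s\rho(z-y)}dz=\pi^{m/2}E\big[e^{-\|\Omega\|^2/4}\cos\langle\Omega,y\rangle\big]\le C_s.\tag{A4}$$

Consequently, every unit cube $J$ satisfies $\int_Je^{-s\rho}\le e^{m/4}C_s$, and hence $\int_Jg_s\le e^{m/4}\sup_Je^{-\|z\|^2}$. This is a Gaussian tail bound uniform in $s$. Also $\log C_s=o(s)$, as for $\Phi$ in Appendix B, so $g_s\to0$ uniformly on compact sets avoiding the origin. Together these facts give $\int\|z\|^2g_s\to0$.

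By (5) and (A4),

$$\log C_s+\log\int_Wg_s\le\log\int_We^{-s\rho}\le\Phi_{\rm inp}(s)\le\log C_s+B^2.$$

By Theorem 1, changing $B$ changes $\Phi_{\rm inp}$ by $o(1)$. Taking arbitrarily small radii in the last inequality proves (A2).

Now use (9) with $Z\sim g_s$ and $v=E\phi(Z)$. We have $h(Z)\ge\log C_s+sE\rho(Z)$. By (1) and (2),

$$E\|\phi(Z)-v\|^2=E\rho(Z)-\|v-\phi(0)\|^2=E\rho(Z)-\int(1-\hat g_s)^2d\nu.$$

Lemma 2 therefore gives

$$L_{\rm fea}(s)\le h(X)-\log C_s-s\int(1-\hat g_s)^2d\nu+o(1).$$

Theorem 1 and (A2) turn this into (A3). □

**Proof of Theorem 2.** The functions $\psi_s$ are eventually uniformly bounded on the unit ball, and $\rho$ has a positive minimum on each sphere about the origin. Hence $\|A_s\|\to0$.

*Step 1: a growth bound.* We prove an analogue of Potter's bounds for regularly varying functions [18]: there are $c,\eta,s_0>0$ such that

$$\psi_s(z)\ge c(\|z\|^\eta-1)\quad\text{if }s\ge s_0\text{ and }\|A_sz\|\le2B.\tag{A5}$$

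By (10), choose $a>0$, $M>1$, $a'>0$ and $s_0$ so that, for $s\ge s_0$,

- $\psi_s\ge a$ on $\|z\|=1$;
- $\psi_s<a/2$ on $\|z\|\le1/M$;
- $\psi_s\ge a'$ on $1\le\|z\|\le M$.

For a unit vector $z$, we have $\psi_s(A_s^{-1}A_{2s}z)=\frac12\psi_{2s}(z)\ge a/2$, so $\|A_s^{-1}A_{2s}z\|>1/M$. It follows that

$$\|A_{2s}^{-1}x\|\le M\|A_s^{-1}x\|\quad\text{for all }x\text{ and }s\ge s_0.$$

For $u\in[s_0,2s_0]$ and unit $z$, we also have $\rho(A_uz)\ge a/(2s_0)$. Continuity of $\rho$ at zero gives a uniform bound $\|A_u^{-1}\|\le M'$ on this interval.

It suffices to prove (A5) for $\|z\|\ge1$. Put $x=A_sz$, $u_j=2^{-j}s$ and $z_j=A_{u_j}^{-1}x$. Stop at the first $j\ge0$ with $\|z_j\|\le M$ or $u_j<2s_0$. At this index, $u_j\ge s_0$ and $\|z_j\|\ge1$.

In the first case, $\psi_{u_j}(z_j)\ge a'$. In the second, $\|z_j\|\le2BM'$ and $1/M'\le\|x\|\le2B$, so $\psi_{u_j}(z_j)\ge s_0\rho(x)$ is again bounded below by a positive constant. In both cases,

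$$\psi_s(z)=2^j\psi_{u_j}(z_j)\ge c_12^j,\qquad\|z\|\le M^j\|z_j\|\le c_2M^j$$

with fixed $c_1,c_2>0$. This proves (A5) with $\eta=\log2/\log M$.

*Step 2: convergence of the variational problems.* We claim that, for every $t>0$,

$$\Phi_\bullet(ts)-\log|\det A_s|\to c_\bullet(t\psi)\in\mathbb R.\tag{A6}$$

For input space, substitute $A_sz$ for the integration variable in (A2). Dominated convergence applies by (A5) and gives the claim.

For feature space, (6) shows that the left side equals

$$\sup_{Z\in A_s^{-1}W}\Big\{h(Z)-\frac t2E\psi_s(Z-Z')\Big\}.\tag{A7}$$

Every bounded $Z$ is eventually allowed here. Bounded vectors suffice in the definition of $c_{\rm fea}$, because both terms converge when $Z$ is conditioned on increasing balls. The lower limit of (A7) is therefore at least $c_{\rm fea}(t\psi)>-\infty$.

For the upper limit, choose $Z_s$ within $1/s$ of (A7), and put $e_s=E\psi_s(Z_s-Z_s')$. Some $y\in A_s^{-1}W$ satisfies $E\psi_s(Z_s-y)\le e_s$. Replace $Z_s$ by $Z_s-y$. This preserves the objective, and now $\|A_sZ_s\|\le2B$. By (A5) and the maximum entropy bound under a moment constraint,

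$$E\|Z_s\|^\eta\le1+e_s/c,\qquad h(Z_s)\le\frac m\eta\log(1+e_s/c)+O(1).$$

Since $h(Z_s)-te_s/2$ is bounded below, the quantities $e_s$, $h(Z_s)$ and $E\|Z_s\|^\eta$ are all bounded.

Take a sequence attaining the upper limit of (A7), and a subsequence along which $Z_s$ converges weakly to some $Z$. Let $f$ be the density proportional to $e^{-\|z\|^{\eta/2}}$. Then

$$h(Z_s)=E\|Z_s\|^{\eta/2}+\text{const}-{\rm KL}(Z_s\,\|\,f).$$

The moments converge by uniform integrability, and relative entropy is lower semicontinuous. Thus $Z$ has finite differential entropy and $\limsup h(Z_s)\le h(Z)$. Nonnegativity and locally uniform convergence of $\psi_s$ give $\liminf e_s\ge E\psi(Z-Z')$. The upper limit of (A7) is therefore finite and at most $c_{\rm fea}(t\psi)$. This proves (A6).

*Step 3: return to the distortion variable.* By (A6),

$$\Phi_{\rm inp}(ts)-\Phi_{\rm inp}(s)\to b(t):=c_{\rm inp}(t\psi)-c_{\rm inp}(\psi).$$

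The limit relation implies $b(tt')=b(t)+b(t')$, and the integral formula shows that $b$ is strictly decreasing. Hence $b(t)=-\theta\log t$ for some $\theta\in(0,\infty)$.

Theorem 1 and (A6) with $t=1$ give

$$L_\bullet(s)=h(X)-\log|\det A_s|-c_\bullet(\psi)+o(1).$$

The two functions $L_\bullet$ differ by a convergent quantity, so both satisfy $L_\bullet(ts)-L_\bullet(s)\to\theta\log t$. Summing along $s=2^j$ and using monotonicity gives $L_\bullet(s)/\log s\to\theta$. This identifies $\theta$ with the limit in the theorem, and Lemma 1(b) yields (11). □

## Appendix D. Proof of Theorem 3

**Proof.** *(b) ⇔ (c).* The characteristic function of $A_n^T(\omega_1+\dots+\omega_n)$ is $(1-\rho(A_nz)/2)^n$. Under (b), it tends to $e^{-\|z\|^2/2}$.

Conversely, under (c), this convergence holds locally uniformly with $A_n=T_n^T$. On any ball about the origin, the base is eventually nonzero, and hence positive by continuity. Taking logarithms gives $n\rho(A_nz)\to\|z\|^2$ locally uniformly. In particular, $A_n$ is eventually invertible. Set $A_s=A_{\lfloor s\rfloor}$.

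*(b) ⇒ (a).* We have $\frac12E\|Z-Z'\|^2=E\|Z-EZ\|^2$. The Gibbs principle gives $c_{\rm fea}=c_{\rm inp}=\frac m2\log\pi$, and Theorem 2 applies.

*(a) ⇒ (b).* By Theorem 1, Lemma 1(a) and (A3),

$$s\int(1-\hat g_s)^2d\nu\to0.\tag{A8}$$

*Step 1: normalization.* We use an inscribed ellipsoid of maximal volume. Suppose $s\min_{\|x\|=1}\rho(x)>1$, and consider the matrices $A$ such that

$$s\rho(Az)\le1\quad\text{for all }\|z\|\le1.\tag{A9}$$

They satisfy $\|A\|<1$ and form a compact set containing small multiples of $I$. Let $A_s$ maximize the determinant over this set. Then $A_s$ is invertible. Put $\psi_s(z)=s\rho(A_sz)$.

*Step 2: high frequencies contribute to (A8).* We show that for each $\delta\in(0,1]$ there is $c_\delta>0$, independent of $s$, such that

$$\|A_s^T\omega\|\ge\delta\quad\Longrightarrow\quad1-\hat g_s(\omega)\ge c_\delta.\tag{A10}$$

Put $\xi=A_s^T\omega$ and $x=\delta A_s\xi/\|\xi\|^2$. Then $\langle\omega,x\rangle=\delta$, and (A9) gives $s\rho(x)+\|x\|^2\le2$.

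From (1) and $(1-\cos a)(1-\cos b)\ge0$, we have

$$\rho(z+x)+\rho(z-x)\le2\rho(z)+2\rho(x).$$

The squared norm satisfies the same relation with equality. Hence

$$g_s(z+x)+g_s(z-x)\ge2\sqrt{g_s(z+x)g_s(z-x)}\ge2e^{-2}g_s(z).\tag{A11}$$

Let $Z\sim g_s$, $u=1-\hat g_s(\omega)$ and $f(z)=|\cos\langle\omega,z\rangle-\cos\delta|$. Then $Ef(Z)\ge1-\cos\delta-u$. Moreover, $f(z\pm x)\le|e^{i\langle\omega,z\rangle}-1|$, so $Ef(Z\pm x)\le\sqrt{2u}$ by the Cauchy–Schwarz inequality. Integrating (A11) against $f$ gives

$$u+e^2\sqrt{2u}\ge1-\cos\delta,$$

which proves (A10).

*Step 3: every limit is quadratic.* Let $\Pi_s$ be the image of $s\nu$ under $A_s^T$, so that

$$\psi_s(z)=2\int(1-\cos\langle\xi,z\rangle)\,\Pi_s(d\xi).$$

By (A8) and (A10), $\Pi_s(\|\xi\|\ge\delta)\to0$ for each $\delta>0$. Choose $\delta_s\to0$ slowly enough that $\epsilon_s=\Pi_s(\|\xi\|\ge\delta_s)\to0$. Define the quadratic form

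$$q_s(z)=\int_{\|\xi\|<\delta_s}\langle\xi,z\rangle^2\,\Pi_s(d\xi).$$

The inequalities $a^2-a^4/12\le2(1-\cos a)\le a^2$ give

$$\Big(1-\frac{\delta_s^2\|z\|^2}{12}\Big)q_s(z)\le\psi_s(z)\le q_s(z)+4\epsilon_s.$$

By (A9), the forms $q_s$ are bounded, and so $\psi_s-q_s\to0$ locally uniformly. Every sequence $s\to\infty$ thus has a subsequence along which $\psi_s$ converges locally uniformly to a quadratic form $q$ with eigenvalues in $[0,1]$.

Suppose that an eigenvalue is less than one. Stretching its eigendirection slightly, and then shrinking all directions by a sufficiently small amount, gives a matrix $T$ with $\det T>1$ and $\max_{\|z\|\le1}q(Tz)<1$. Far along the subsequence, $A_sT$ satisfies (A9). This contradicts the maximality of $\det A_s$. Therefore $q(z)=\|z\|^2$ for every such subsequence, which proves (b).

*The last assertion.* Suppose (10) holds for some $A_s$ and $\psi$. By Theorem 2, the difference of the rates tends to $\Delta(\psi)\ge0$. If $\Delta(\psi)=0$, then (b) holds with some matrices $G_s$.

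The matrices $G_s^{-1}A_s$ are bounded as $s\to\infty$. Otherwise, along a sequence, there would be $z_s\to0$ with $\|G_s^{-1}A_sz_s\|=1$, and $s\rho(A_sz_s)$ would tend both to $0$ and to $1$. For any limit point $T$ of these matrices, we obtain $\psi(z)=\|Tz\|^2$. □

## Appendix E. Proof of Theorem 4

**Proof.** (a) Polar coordinates give

$$c_{\rm inp}=\frac m2\log\pi+\log\Gamma(1+m/\alpha)-\log\Gamma(1+m/2).$$

For the lower bound, take $Z\sim N(0,\sigma^2I)$ with $2m\sigma^2=(2m/\alpha)^{2/\alpha}$. Jensen's inequality gives $\frac12E\|Z-Z'\|^\alpha\le m/\alpha$, so

$$c_{\rm fea}\ge\frac m2\log\frac{\pi e}m+\frac m\alpha\log\frac{2m}{\alpha e}.$$

With $f(x)=\log\Gamma(1+x)-x\log x+x$, this becomes

$$\Delta\ge m\Big(\frac1\alpha-\frac12\Big)\log2+f(m/2)-f(m/\alpha).$$

The standard estimate $(\log\Gamma)'(x)\le\log x-1/(2x)$ gives $f'(x)\le1/(2x)$. Integration yields the stated lower bound.

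For the upper bound, we use Riesz's rearrangement inequality [19] (Theorem 3.7). It implies that replacing the density of $Z$ by its symmetric decreasing rearrangement does not decrease $P(\|Z-Z'\|\le r)$ for any $r$. The replacement preserves entropy, so we may assume that $Z$ is spherically symmetric.

Put $a=\alpha/2$ and $b=2^{a-1}$. For $|x|\le1$,

$$\tfrac12\{(1-x)^a+(1+x)^a\}\ge1-(1-b)x^2.\tag{A12}$$

Indeed, the left side is a power series in $x^2$ whose nonconstant coefficients are nonpositive and sum to $b-1$.

Condition on the radii $r,r'$ of $Z,Z'$. Then $\|Z-Z'\|^2=(r^2+r'^2)(1-\kappa\tau)$, where $\kappa=2rr'/(r^2+r'^2)\le1$ and $\tau$ is the cosine of the angle between the vectors. The variable $\tau$ is symmetric with $E\tau^2=1/m$. By concavity and (A12),

$$(r^2+r'^2)^a\ge b(r^\alpha+r'^\alpha),\qquad E(1-\kappa\tau)^a\ge1-\frac{1-b}m\ge b^{1/m}.$$

Hence $\frac12E\|Z-Z'\|^\alpha\ge b^{1+1/m}E\|Z\|^\alpha$. The Gibbs principle gives

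$$c_{\rm fea}\le\log\int e^{-b^{1+1/m}\|z\|^\alpha}dz=c_{\rm inp}-\frac{m+1}\alpha\log b,$$

which is the upper bound.

(b) Direct integration gives $c_{\rm inp}=m\log2$. For $c_{\rm fea}$, first take $m=1$. Let $Z$ be bounded, with density $g$ and distribution function $G$, and put

$$J=\tfrac12E|Z-Z'|=\int G(1-G).$$

Since $G(Z)$ is uniform, Jensen's inequality gives

$$h(Z)-2=E\log\frac{G(Z)(1-G(Z))}{g(Z)}\le\log J.$$

Thus $h(Z)-J\le2+\log J-J\le1$. Bounded vectors suffice, as in Appendix C, so subadditivity of entropy gives $c_{\rm fea}\le m$ in every dimension. The standard logistic law has $g=G(1-G)$, $J=1$ and $h(Z)=2$. Independent logistic coordinates therefore attain the value $m$. □

## Appendix F. Proof of Theorem 5

**Proof.** Let $Z\in W$ have finite differential entropy, and put $\mu=E\phi(Z)$ and $J=\frac12E\rho(Z-Z')$. The function $y\mapsto\langle\mu,\phi(y)\rangle$ is positive, smooth, and vanishes at infinity. Let $y$ maximize it. Then $d=E\rho(Z-y)>0$ is the least input space distortion of $Z$ about a point. Averaging over the candidate $Z'$ gives $d\le2J$.

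For a smooth kernel, $\partial_i\phi(y)$ lies in $\mathcal H$ and represents differentiation at $y$ [20] (Section 4.3). The vectors $e_i=\partial_i\phi(y)/\sqrt{2\gamma}$ are orthonormal and orthogonal to $\phi(y)$. By the choice of $y$, they are also orthogonal to $\mu$. Let $P$ project onto their orthogonal complement.

Write $u=\gamma\|z-y\|^2$ and $w=1-e^{-u}=\rho(z-y)/2$. We have $\sum_i\langle\phi(z),e_i\rangle^2=2ue^{-2u}$ and $u\ge w+w^2/2$. Therefore

$$\|P(\phi(z)-\phi(y))\|^2=2w-2u(1-w)^2\le3w^2-w^4\le\tfrac34\rho(z-y)^2.$$

Since $P$ fixes $\mu-\phi(y)$, the triangle inequality gives $\|\mu-\phi(y)\|\le\frac{\sqrt3}2d$. By (2), $J\ge d-\frac34d^2$, and so $J\ge\lambda(d)$.

The Gibbs principle gives $h(Z)\le\Phi_{\rm inp}(t)+td$ for every $t\ge0$. Equivalently, $h(X)-h(Z)\ge R_{{\rm inp},L}(d)$. By (6),

$$F(s):=\inf_{d>0}\{R_{{\rm inp},L}(d)+s\lambda(d)\}\le h(X)-\Phi_{\rm fea}(s).$$

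Together with (8), this gives $R_{\rm fea}\ge F^*$, which is the stated bound.

For tightness, put $F_0=h(X)-\Phi_{\rm inp}$, so that $F\le F_0$. By (A6), there is $c>0$ with $F_0(s)-F_0(s/4)\le c$ for large $s$. If $sd\ge4c$, then

$$R_{{\rm inp},L}(d)+s\lambda(d)\ge F_0(s/4)-sd/4+sd/2\ge F_0(s).$$

If $sd<4c$, then

$$R_{{\rm inp},L}(d)+s\lambda(d)\ge F_0(s)-\tfrac34sd^2\ge F_0(s)-12c^2/s.$$

Thus $F-F_0\to0$, and the concave nondecreasing function $F$ is admissible. Lemma 1(a) and Theorem 1 give $F^*=R_{\rm inp}+o(1)$. Since $F^*\le R_{\rm fea}\le R_{\rm inp}$, the proof is complete. □
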